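# Connectivity Guarantees at Most a log log Rank Reduction in Matrix Factorization Models for Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Zhao and Zhang observed that overparameterized matrix factorization, trained from small initialization, finds a completion of lowest rank when the observed entries form a connected graph. We study how far this can be strengthened at a positive initialization scale $\alpha$. We construct a rank-one $d\times d$ matrix with all entries arbitrarily close to $1$, observed on a connected cycle, for which gradient flow converges to a completion of effective rank $\Omega(d/\log\log(1/\alpha))$. For rank-one data with entries of comparable size on connected graphs of bounded degree, this is the largest rank that can arise during the escape from the origin. For the same class, we prove that $\alpha\le\exp(-e^{\Theta(d)})$ is sufficient for recovery and necessary in the worst case. For the all-ones matrix on the cycle, the learned completion is asymptotically the normalized heat kernel of the observation graph at time $\log(1/\alpha)$. The lower bounds hold at infinite training time, at full width, and from Gaussian initialization.

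## 1 Introduction

An overparameterized model can fit its training data in many ways, and the training algorithm selects one of them. The factorization $W=AB$ with $A,B\in\mathbb R^{d\times d}$ is a standard setting for studying this selection. Both low nuclear norm (Gunasekar et al., 2017) and low rank (Li et al., 2021) have been proposed as the selection rule.

For matrix completion, Bai et al. (2024) related the two rules to the graph of observed entries. In their experiments, connected graphs give the lowest rank, while disjoint unions of complete bipartite graphs give the lowest nuclear norm. They explain this through a hierarchy of invariant manifolds, which the trajectory climbs one rank at a time as $\alpha\to0$. They also report that widely differing entries can require extremely small $\alpha$, and they leave the role of the initialization scale for future work.

We ask what connectivity guarantees at a given $\alpha$. We take the most favorable data: a noiseless rank-one matrix with entries of comparable size. Write $T=\log(1/\alpha)$. Our contributions are as follows.

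(i) **High rank from connected, nearly constant data.** For every $T$ between a constant and $e^{cd}$, there is a connected instance on which the limit of gradient flow has effective rank $\Omega(d/\log T)$. Its nuclear norm is nearly minimal, so the instance behaves like a disconnected one. For polynomially small $\alpha$, the effective rank is $\Omega(d/\log\log d)$ (Thm. 2).

(ii) **A formula for the learned completion.** For the all-ones matrix on a cycle, the limit is a normalized heat kernel, with effective rank $\Theta(1+d/\sqrt T)$ (Thm. 3). This instance approaches rank one at $T\asymp d^2$. By (i), an arbitrarily small fixed perturbation of the entries can move that point to $T=e^{\Omega(d)}$.

(iii) **Matching upper bounds.** On every connected graph of bounded degree, the escape from the origin produces effective rank $O(1+d/\log T)$ (Thm. 4). If $T\ge e^{Cd}$, the limit of gradient flow recovers the target (Thm. 5).

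## 2 Related works

**Connectivity and initialization scale.** The closest work is Bai et al. (2024). Their transition theorem builds on Li et al. (2021), whose error bounds for the first phase depend on an eigenvalue gap. Those are upper bounds over a finite time, and they do not identify the final solution when the gap is too small. Shin and Yun (2026) bound the misalignment at positive $\alpha$ for a connected $2\times2$ problem, and they analyze block-diagonal patterns. Kim and Chung (2023) and Ma and Fattahi (2024) prove recovery from small initialization under random sampling. Woodworth et al. (2020) show that diagonal networks can need exponentially small initialization to approximate $\ell_1$ minimization. Yalcin et al. (2022) construct spurious local minima at the exact rank. Our trajectories have full width and converge to global minima.

**Spectral and nonlinear dynamics.** The comparison of early training with power iteration is due to Li et al. (2021) and Stöger and Soltanolkotabi (2021), among others. Our eigenvalue count uses the net-removal idea of Jiang et al. (2021). Haiman et al. (2022) use long paths to create many nearly equal eigenvalues. The saturation profile $y/\sqrt{1+|y|^2}$ comes from the physics of quenched systems (Kawasaki et al., 1978), and Hairer et al. (2023) give a rigorous treatment of the Allen–Cahn equation started from small noise. In those systems, domains keep merging after they form. Our main task is to prove that in matrix completion they do not.

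## 3 Preliminaries

**Matrix completion problem.** The observation graph $G=(V,E)$ has one vertex for each row and each column of the target $M$, so $n=|V|=2d$. Its edges are the observed entries. Let $H$ be its weighted adjacency matrix, with weight $M_{uv}$ on the edge $uv$, and let $\lambda=\|H\|$.

**Matrix factorization model.** Let $z_v\in\mathbb R^d$ be the row of $A$ or the column of $B$ attached to $v$. These vectors are the rows of the augmented matrix $Z\in\mathbb R^{n\times d}$. We initialize $Z(0)=\alpha\Xi$, where $\Xi$ has independent $N(0,1/d)$ entries.

**Loss function.** We use $f(Z)=\frac12\sum_{uv\in E}(z_u\cdot z_v-M_{uv})^2$. Other normalizations only rescale time. The gradient flow is
$$\dot z_v=\sum_{u\sim v}(M_{uv}-z_u\cdot z_v)\,z_u. \tag{1}$$
It exists for all time, because $\frac{d}{dt}|z_v|^2\le\frac12\sum_{u\sim v}M_{uv}^2$.

**Effective rank.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Define
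$$\operatorname{erank}(W)=\min\Big\{j:\ \sum_{i>j}\sigma_i(W)\le d/4\Big\}.$$
This is the least rank of a matrix within nuclear distance $d/4$ of $W$. For comparison, the all-ones matrix has nuclear norm $d$.

## 4 Connected instances with slow mixing

**Definition 1 (Admissible Instance).** An instance is $\Delta$-admissible if $G$ is connected on all $2d$ vertices, its degrees are at most $\Delta$, and $M$ has rank one with $1/2\le|M_{ij}|\le2$ for all $i,j$.

In an admissible instance, $M$ is the unique completion of lowest rank.

**Definition 2 (Cycle Pattern).** The cycle pattern observes the entries $(i,i)$ and $(i+1,i)$, with indices modulo $d$. We identify row $i$ with $2i\in\mathbb Z_n$ and column $j$ with $2j+1\in\mathbb Z_n$. The observation on the edge $(v,v+1)$ is denoted $m_v$, and $|u-v|$ is cyclic distance.

We generate data from positive conductances $c_v$ by setting
$$\pi_v=\frac{c_{v-1}+c_v}{2},\qquad \phi_v=\sqrt{\pi_v},\qquad m_v=\frac{c_v}{\phi_v\phi_{v+1}}.$$
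Then $H\phi=2\phi$, so $\lambda=2$ by the Perron–Frobenius theorem. Let $p_t$ be the transition kernel of the walk that jumps from $v$ to $v+1$ at rate $c_v/\pi_v$, and to $v-1$ at rate $c_{v-1}/\pi_v$. This walk is reversible with respect to $\pi$. The linearization $\dot y=Hy$ of (1), started at $\alpha\Xi$, has the solution
$$y_v(t)=\alpha e^{2t}\phi_v\,\Xi^\top k_v(t),\qquad k_v(t)=\big(p_t(v,w)/\phi_w\big)_{w\in\mathbb Z_n}. \tag{2}$$

**The flat instance.** Take $c_v=1$. Then $M$ is the all-ones matrix.

**The barrier instance.** Fix an even smooth function $b:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1-x^2$ for $|x|\le1/4$, and vanishes for $|x|\ge1/3$. For a small constant $\gamma>0$, put
$$s=\frac{3\log T}{2\gamma},$$
and suppose that $n\ge30s$. Choose vertices, called *centers*, whose consecutive distances lie in $[s,2s]$. Set
$$c_v=\exp\Big(-\gamma s\sum_{\text{centers }o}b\Big(\frac{v+\frac12-o}{s}\Big)\Big),$$
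where displacements are measured around the cycle.

Consecutive conductances have ratio $1+O(\gamma)$, so the data are nearly constant. However, the conductance falls to about $T^{-3/2}$ at each center, and the walk rarely crosses a center within time $T$. Formula (2) therefore produces about $d/\log T$ domains with nearly orthogonal directions.

## 5 Training dynamics on the cycle

The linearization fails once the parameters become large. Different vertices saturate at different times, and the flow then has unlimited time to align the domains. This section gives conditions under which no such alignment occurs.

Fix $P=60$. Let $\eta,\varepsilon>0$ and $\mu=\eta^4$, and write $Dq_v=q_{v+1}-q_v$. Let $z$ solve (1) on the cycle pattern. Let $y$ be a nowhere vanishing solution of $\dot y=Hy$ on $[t_1,t_2]$, and put
$$a_v=|y_v|,\qquad \theta_v=y_v/a_v,\qquad g_v=y_v/\sqrt{1+a_v^2}.$$
The following assumptions are required for every $v$.

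**Assumption 1 (Saturation Window).** We have $t_2-t_1\le\varepsilon^{-4}$, $a_v(t_1)\le\varepsilon^{2P}$, $a_v(t_2)\ge\varepsilon^{-P}$, and $|z_v(t_1)-y_v(t_1)|\le a_v(t_1)^2$.

**Assumption 2 (Slow Variation).** On $[t_1,t_2]$, we have $|m_v-1|\le\mu$, $|Dy_v|\le\mu a_v$, and $|\theta_v(t)-\theta_v(t_2)|\le\mu$.

**Assumption 3 (Smoothness along the Front).** We have $|D^pm_v|\le\varepsilon^p$ for $1\le p\le P$. For each vertex $o$, there are a sign $\iota$ and a delay $\zeta\in[0,\mu]$, independent of $v$, with the following property. If $(\mathsf Sy)_v(t)=y_{v+\iota}(t-\zeta)$ and $\widetilde D=\mathsf S-1$, then
$$|\widetilde D^py_v(t)|\le\big(\varepsilon e^{\mu|v-o|}\big)^p a_v(t)\qquad(1\le p\le P,\ \ t_1+1\le t\le t_2).$$

**Assumption 4 (Distinct Directions).** Some $u$ with $|u-v|\le\varepsilon^{-4}$ satisfies $|\theta_u(t_2)\cdot\theta_v(t_2)|\le1-\sqrt\eta$.

**Theorem 1 (Freezing of Directions).** (See Appendix A.1 for the proof.) *For every sufficiently small $\eta$ there is $\varepsilon_0>0$, independent of $d$, such that the following holds. If Assumptions 1–4 hold with $\varepsilon\le\varepsilon_0$, then $Z(t)$ converges to a point of zero loss, and for every $v$,*
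$$|z_v(t)-g_v(t)|\le\eta|g_v(t)|\quad(t_1\le t\le t_2),\qquad |z_v(t)-\theta_v(t_2)|\le\eta\quad(t\ge t_2).$$

*Proof sketch.* After saturation, the residual $r_v=m_v-z_v\cdot z_{v+1}$ approximately obeys $\dot r_v=-(2r_v+r_{v-1}+r_{v+1})$. Only its alternating component decays slowly. We propagate the smoothness in Assumption 3 through the nonlinear phase, which makes that component smaller than a high power of $\varepsilon$. Assumption 4 then gives exponential convergence at a rate polynomial in $\varepsilon$. The remaining residual is too small to move the parameters appreciably.

**Remark.** The delay in Assumption 3 lets the amplitudes change by a fixed factor from one vertex to the next. This is what allows barriers of width $O(\log T)$, and hence the sharp rate below.

## 6 Theoretical analysis of implicit regularization

The trajectory leaves the origin at about time $T/\lambda$. We call the period up to
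$$t_*=T/\lambda+T^{1/3}$$
the *first transition*.

### 6.1 Lower bounds on the learned rank

**Theorem 2 (High Rank from Connected Data).** (See Appendix A.3 for the proof.) *For every $\delta\in(0,1/4)$ there are $c,T_0>0$ with the following property. Whenever $T_0\le T\le e^{cd}$, there is a rank-one matrix $M$ with entries in $[1-\delta,1+\delta]$ such that, on the cycle pattern and with probability at least $1-e^{-cd}$:*

*(i) Gradient flow converges to zero loss.*

*(ii) For every $t\in[t_*,\infty]$,*
$$\big|\|W(t)\|_*-d\big|\le\delta d,\qquad \sum_{i\le cd/\log T}\sigma_i(W(t))\le\delta d.$$
*In particular, $\operatorname{erank}(W(t))\ge cd/\log T$.*

*(iii) For every $t\in[0,\infty]$, $\|W(t)\|\le\delta d$.*

Since $\|M\|\ge(1-\delta)d$, part (iii) shows that no stopping rule recovers $M$. Since the diagonal is observed, every completion has nuclear norm at least $(1-\delta)d$. The learned completion thus nearly minimizes the nuclear norm.

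The observed matrix has a simple top singular value, as Bai et al. (2024) assume. The obstruction is also unrelated to any disparity in the sizes of the entries.

**Theorem 3 (Heat Kernel Limit).** (See Appendix A.3 for the proof.) *For all $\delta,\tau>0$ there are $c,T_0>0$ such that the following holds for the flat instance when $T_0\le T\le\tau d^2$. With probability at least $1-e^{-cd}$, gradient flow converges to zero loss, and*
$$\max_{i,j}\Big|W_{ij}(\infty)-\frac{p_T(2i,2j+1)}{p_T(0,0)}\Big|\le\delta,\qquad \operatorname{erank}(W(\infty))=\Theta\big(1+d/\sqrt T\big).$$
*The implied constants depend only on $\delta$ and $\tau$.*

For $1\ll T\ll d^2$, the local limit theorem turns this into $W_{ij}(\infty)\approx\exp(-|i-j|^2/T)$, with distance taken modulo $d$.

### 6.2 Matching upper bounds

In the next two theorems, $C$ and $T_0$ depend only on $\Delta$. The conclusions hold with probability at least $1-2e^{-cd}$ for an absolute constant $c>0$.

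**Theorem 4 (Rank of the First Transition).** (See Appendix A.4 for the proof.) *Consider a $\Delta$-admissible instance with $T\ge T_0$. There is $j\le\lceil Cd/\log T\rceil$ such that $\sigma_{j+1}(W(t))\le e^{-\sqrt T}$ for all $t\le t_*$.*

**Theorem 5 (Recovery Guarantee).** (See Appendix A.5 for the proof.) *Consider a $\Delta$-admissible instance with $T\ge e^{Cd}$. Then gradient flow converges, and $\|W(\infty)-M\|_F\le\exp(-T^{1/4})$.*

Fix $\Delta\ge2$. Theorems 2 and 4 show that, for $T_0\le T\le e^{cd}$, the worst-case effective rank at time $t_*$ is
$$\Theta\big(d/\log\log(1/\alpha)\big).$$
Theorems 2 and 5 show that the initialization scale needed for recovery on every admissible instance is $\exp(-e^{\Theta(d)})$.

## 7 Conclusion and future work

For admissible rank-one data, the connectivity principle of Bai et al. (2024) holds once the initialization is doubly exponentially small. This requirement cannot be relaxed, even for nearly constant matrices. At larger scales, directions that have not mixed across the graph before saturation can remain distinct forever.

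Our lower bounds and our recovery guarantee hold at convergence, but the rank bound of Thm. 4 covers only the first transition. We do not know whether later transitions can raise the order of the rank. We have not optimized constants. Higher-rank targets and deeper factorizations remain open.

## Appendix A. Proofs of Theoretical Results

### A.1 Freezing of Directions

In this subsection, $C$ and the constants in $O(\cdot)$ are absolute, while $C_\eta$ may depend on $\eta$. We choose $\eta$ small first, and then $\varepsilon$. With $r_v=m_v-z_v\cdot z_{v+1}$, the flow satisfies
$$\begin{aligned}\dot z_v&=r_vz_{v+1}+r_{v-1}z_{v-1},\\ \dot r_v&=-(|z_v|^2+|z_{v+1}|^2)r_v-(z_{v-1}\cdot z_{v+1})r_{v-1}-(z_v\cdot z_{v+2})r_{v+1}.\end{aligned} \tag{3}$$
Put $\nu_v=|g_v|^2$. Assumption 2 gives $\dot y_v=2y_v+O(\mu a_v)$, and hence
$$\frac{\dot a_v}{a_v}=2+O(\mu),\qquad |\dot\theta_v|=O(\mu),\qquad \frac{d}{dt}\log|g_v|=2(1-\nu_v)+O(\mu). \tag{4}$$
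Moving by a bounded number of vertices and by time $O(\mu)$ therefore changes $a$, $\theta$ and $g$ by a relative amount $O(\mu)$.

Let $\bar t\le t_2$ be maximal such that
$$|z_v-g_v|\le\eta|g_v|\quad\text{for all }v\text{ on }[t_1,\bar t]. \tag{5}$$
The inequality is strict at $t_1$ by Assumption 1. Steps 1–5 take place on $[t_1,\bar t]$.

**Step 1: small amplitudes.** By (5), the cubic term in (1) is $O(|g_v|^3)=O(a_v^2)$. Thus $\frac{d}{dt}(z-y)_v=(H(z-y))_v+O(a_v^2)$. We also have $\frac{d}{dt}a_v^2\ge3.9a_v^2$ and $(H(a^2))_v\le2.1a_v^2$. A large multiple of $a^2$ is therefore a strict supersolution for $|z-y|$. Since $|g_v-y_v|\le a_v^2$, we obtain
$$|z_v-y_v|+|z_v-g_v|\le Ca_v^2. \tag{6}$$

**Step 2: a comparison principle.** Define
$$(Lw)_v=(1-\nu_v)(w_{v+1}+w_{v-1})-g_vg_v^\top(2w_v+w_{v+1}+w_{v-1}).$$

*Claim. For every $C_1$ there is $C_2$ with the following property. Let $\omega_v(t)>0$ satisfy $\omega_{v\pm1}\le(1+\eta)\omega_v$, and let $\underline a>0$ exceed every $a_v$ at the starting time. Suppose that $|w_v|\le|g_v|\omega_v$ wherever $a_v\le\underline a$. Suppose that wherever $a_v>\underline a$,*
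$$|\dot w_v-(Lw)_v|\le C_1\eta\max_{|u-v|\le1}|w_u|+|g_v|\omega_v,\qquad \dot\omega_v\ge C_2\eta\,\omega_v.$$
*Then $|w_v|\le4\eta^{-1}|g_v|\omega_v$ throughout.*

To prove this, let $N_v(x)$ be the larger of the lengths of the components of $x$ parallel and orthogonal to $\theta_v$. Put $B_v=2\eta^{-1}|g_v|\omega_v$, and consider a first time at which $N_v(w_v)=B_v$ for some $v$. At that time $a_v>\underline a$ and $N_v(w_{v\pm1})\le(1+O(\eta))B_v$.

If the orthogonal component has length $B_v$, then $L$ increases that length at rate at most $(2(1-\nu_v)+O(\eta))B_v$. If the parallel component has length $B_v$, the leading coefficient is
$$-2\nu_v+2|1-2\nu_v|\le2(1-\nu_v).$$
The error terms and the rotation of $\theta_v$ add $O((1+C_1)\eta)B_v$. By (4), $\dot B_v\ge(2(1-\nu_v)+C_2\eta-O(\mu))B_v$. For large $C_2$ this contradicts first contact, and the claim follows.

Below, $\beta=C_3\eta$ for a sufficiently large absolute constant $C_3$.

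**Step 3: smoothness persists.** Fix a vertex $o$ and its operator $\widetilde D$. Put
$$\omega_v=\varepsilon e^{\mu|v-o|}\big(1+(a_v/\varepsilon^P)^\beta\big).$$
We prove by induction on $p\le P$ that, for $t\ge t_1+1$,
$$|\widetilde D^pz_v|\le C_\eta|g_v|\omega_v^p. \tag{7}$$
The case $p=0$ follows from (5). Where $a_v\le\varepsilon^P$, the bound follows from Assumption 3 and (6). This covers all vertices up to time $t_1+2$.

Elsewhere, apply $\widetilde D^p$ to (1). The shift $\mathsf S$ commutes with time derivatives and with spatial shifts, and
$$\widetilde D^p(FG)=\sum_{i=0}^p\binom pi(\widetilde D^iF)(\mathsf S^i\widetilde D^{p-i}G).$$
Let $w=\widetilde D^pz$. In the terms where all $p$ differences fall on one factor $z$, that factor carries no extra shift. By (5), these terms sum to $(Lw)_v+O(\eta)\max_{|u-v|\le1}|w_u|$.

Every other term is a product of differences of total order $p$. It has at least one factor $z$, and each such factor has order below $p$. By induction it is at most $C_\eta|g_v|\omega_v^p$. Only present and earlier times occur, because $\zeta\ge0$.

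Finally, $\dot\omega_v\ge0.9\beta\omega_v$ where $a_v>\varepsilon^P$. The claim, applied with weight $C_\eta\omega^p$, proves (7).

Now suppose that $|u-o|\le1/\mu$ and $a_u\le2\varepsilon^{-P}$. For small $\eta$ and $\varepsilon$, we then have $\omega_u\le\varepsilon^{2/3}$. The product rule and (7) give
$$|\widetilde D^Pr_u|\le C_\eta\varepsilon^{40}\le\varepsilon^{30}. \tag{8}$$

**Step 4: the residual decays.** Put
$$\rho_v=|z_v||z_{v+1}|r_v,\qquad \Phi_v=a_v^{-1/2}+\varepsilon^{25}(1+t-t_1).$$
We claim that $|\rho_v|<\Phi_v$.

Let $A_0$ be a large absolute constant. By (5), $\rho_v=\nu_v(1-\nu_v)+O(\eta)$, and $\nu_v(1-\nu_v)\le\frac12a_v^{-1/2}$. For small $\eta$, the claim therefore holds wherever $a_v\le A_0$.

Consider a first contact $|\rho_v(t)|=\Phi_v(t)$, so that $a_v>A_0$. At vertices within bounded distance of $v$ and times in $[t-P\mu,t]$, we have $|r|\le2\Phi_v(t)$. By (3), we also have $|\dot r|\le C\Phi_v(t)$ there. Let $\chi_v\in[-1,1]$ be the cosine of the angle between $z_{v-1}$ and $z_{v+1}$. Equation (3) gives
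$$\dot\rho_v=-|z_{v+1}|^2(\rho_v+\chi_v\rho_{v-1})-|z_v|^2(\rho_v+\chi_{v+1}\rho_{v+1})+O(\Phi_v^2). \tag{9}$$

*Case $a_v\ge\varepsilon^{-P}$.* Here $|\rho_{v\pm1}|\le\Phi_v+\varepsilon^{30}$ and $\Phi_v=O(\varepsilon^{21})$. So (9) gives $\frac{d}{dt}|\rho_v|\le C\varepsilon^{30}$. But $\dot\Phi_v\ge\varepsilon^{25}-2\varepsilon^{30}$, which contradicts first contact.

*Case $A_0<a_v<\varepsilon^{-P}$.* By (5) and (9),
$$\dot\rho_v=-4\rho_v-D^2r_{v-1}+O(\eta+A_0^{-1/2})\Phi_v. \tag{10}$$
Apply (8) with $o=v$. Replacing each delayed time by $t$ costs $O(\mu\Phi_v)$. Hence $|D^Pr_u(t)|\le\varepsilon^{30}+O(\mu\Phi_v)$ for all $u$ within bounded distance of $v$.

For every integer $J\ge1$ and every sequence $r$,
$$|D^2r_{v-1}|\le CJ^{-2}\max_{|u-v|\le PJ}|r_u|+C_J\max_{|u-v|\le PJ}|D^Pr_u|.$$
Indeed, by Newton's formula, $r$ is within $C_J\max|D^Pr|$ of a polynomial of degree below $P$ on this interval. For such a polynomial, the inequality follows from Lagrange interpolation at $v,v+J,\dots,v+(P-1)J$.

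Take $J$ to be a large absolute constant. Since $\Phi_v\ge\varepsilon^{25}$, we get $|D^2r_{v-1}|\le\Phi_v$. Then (10) gives $\frac{d}{dt}|\rho_v|\le-2\Phi_v$, while $\dot\Phi_v\ge-1.1\Phi_v$. This is again a contradiction.

**Step 5: closing the bootstrap.** Let $w=z-g$. By (4), $g$ solves (1) up to an error $O(\mu|g_v|)$. Together with (5), this gives
$$\dot w_v=(Lw)_v+O(\eta)\max_{|u-v|\le1}|w_u|+O(\mu|g_v|).$$
Apply Step 2 with $\underline a=\mu$ and weight $C\mu(1+(a_v/\mu)^\beta)$. The condition at small amplitudes follows from (6). As long as $a_v\le1/\mu$, we obtain
$$|w_v|\le C\eta^{-1}\mu^{1-2\beta}|g_v|\le C\eta^2|g_v|.$$
After $a_v$ passes $1/\mu$, Step 4 gives $|\dot z_v|\le C\Phi_v$. So $z_v$ moves by at most $C(\mu^{1/2}+\varepsilon^{17})=O(\eta^2)$, while $g_v$ moves by $O(\mu)$ by Assumption 2.

Thus (5) holds with $C\eta^2$ in place of $\eta$, and $\bar t=t_2$. In particular,
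$$|z_v(t_2)-\theta_v(t_2)|\le C\eta^2,\qquad |r_v(t_2)|\le\varepsilon^{20}. \tag{11}$$

**Step 6: infinite time.** Write $\theta_v=\theta_v(t_2)$. We work after $t_2$, for as long as $|z_v-\theta_v|\le\eta$ for all $v$. For a scalar sequence $q$, put $(\mathcal Jq)_v=q_vz_{v+1}+q_{v-1}z_{v-1}$. Then (3) reads $\dot z=\mathcal Jr$ and $\dot r=-\mathcal J^\top\mathcal Jr$.

Let $F_v=z_vz_{v+1}^\top$ for even $v$, and $F_v=z_{v+1}z_v^\top$ for odd $v$. The matrix $q_vF_v+q_{v-1}F_{v-1}$ equals $z_v(\mathcal Jq)_v^\top$ or its transpose. Take the alternating sum of these identities from $v$ to the vertex $u$ of Assumption 4. For one choice of sign,
$$\|q_vF_v\pm q_uF_u\|_F\le2\sum_{|w-v|\le\varepsilon^{-4}}|(\mathcal Jq)_w|.$$
The distance from $\theta_v\theta_v^\top$ to the line spanned by $\theta_u\theta_u^\top$ is $\sqrt{1-(\theta_u\cdot\theta_v)^4}\ge\eta^{1/4}$. Since $F_w=\theta_w\theta_w^\top+O(\eta)$ for every $w$, the left side is at least $\eta^{1/4}|q_v|/2$. Summing squares gives $|q|\le C\eta^{-1/4}\varepsilon^{-4}|\mathcal Jq|$. Hence $\mathcal J^\top\mathcal J\succeq2\varepsilon^9I$.

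To obtain a bound independent of $n$, we use exponential weights, as in Combes and Thomas (1973). Fix $o$ and put $q_v=e^{-\varepsilon^{10}|v-o|}r_v$. The matrix $\mathcal J^\top\mathcal J$ has bounded entries and couples only neighbors. Therefore $|\dot q+\mathcal J^\top\mathcal Jq|\le C\varepsilon^{10}|q|$. With (11), this gives
$$|r_o(t)|\le|q(t)|\le e^{-\varepsilon^9(t-t_2)}|q(t_2)|\le C\varepsilon^{15}e^{-\varepsilon^9(t-t_2)}.$$
Each $z_v$ thus travels a distance $O(\varepsilon^6)$ after $t_2$. The condition $|z_v-\theta_v|\le\eta$ never fails, and the flow converges to zero loss. This proves Thm. 1. ∎

### A.2 Properties of the Two Instances

**Lemma A.1 (Nearly Constant Rank-One Data).** *In the barrier instance, $\ell=\log\phi$ and $m$ extend smoothly to $\mathbb R/n\mathbb Z$, with*
$$m=1+O(\gamma),\qquad m^{(j)}=O_j(\gamma s^{-j}),\qquad \ell^{(j)}=O_j(\gamma s^{1-j})\qquad(j\ge1).$$
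*The data have a rank-one completion whose entries are $1+O(\gamma)$.*

*Proof.* The $j$-th derivative of $\log c$ is $O_j(\gamma s^{1-j})$. The derivative bounds follow from
$$\phi_v^2=c_v\,\frac{1+c_{v-1}/c_v}{2},\qquad m_v=\frac{2}{\sqrt{(1+c_{v-1}/c_v)(1+c_{v+1}/c_v)}}.$$
Set $x_v=1$ at a vertex halfway between two centers, and continue by $x_{v+1}=m_v/x_v$. Then $\log x_v$ is an alternating partial sum of $\log m$.

Away from the barriers, $m=1$. Around a center $o$, we have $m_{o+i}=m_{o-1-i}$, and these two indices have opposite parity. Each complete barrier therefore contributes zero, so the recursion closes around the cycle. Within a barrier, an alternating sum is bounded by the maximum plus the total variation of $\log m$, which is $O(\gamma)$. Take $M_{uv}=x_ux_v$. ∎

For the flat instance, put $s=\sqrt T$ and assume $T\le\tau d^2$. In the rest of A.2 and in A.3, constants may depend on $\gamma$, $\eta$ and $\tau$, except that those in $O(\eta)$ and $O(\gamma)$ are absolute. We take $T$ large.

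**Lemma A.2 (Kernel Estimates).** *In both instances, for $t\in[T/4,T]$ and $1\le p\le P$,*
$$|k_v|\asymp s^{-1/2},\qquad |D^pk_v|\le Cs^{-p/2}|k_v|.$$
*In the flat instance, $|\dot k_v|\le Cs^{-2}|k_v|$ and $|Dk_v|\le Cs^{-1}|k_v|$. In the barrier instance, $|\dot k_v|\le4T^{-1/4}$, and the part of $k_v$ supported farther than $6s$ from $v$ has norm $O(T^{-1/4})$.*

*Proof.* In the flat instance, the generator has eigenvalues $-\lambda_j$, where $\lambda_j\asymp(j/n)^2$ for $|j|\le n/2$. Hence
$$|k_v|^2=\frac1n\sum_je^{-2t\lambda_j}\asymp T^{-1/2}.$$
Applying $D^p$ inserts a factor $\lambda_j^p$ in the sum, and differentiating in time inserts $\lambda_j^2$. This gives all the stated bounds.

Now consider the barrier instance, where $T^{-3/2}\le\pi_v\le1$.

*Time derivative.* The vector $k_v$ is the $v$-th row of $e^{t(H-2)}$ divided by $\phi_v$. Since $H\preceq2I$, we have $|\dot k_v|\le1/(t\phi_v)\le4T^{-1/4}$.

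*Localization.* Choose one vertex midway between each pair of consecutive centers, and call it a *well*. Then $\pi=1$ within distance $s/10$ of each well, while $\pi_o\le2T^{-3/2}$ at each center $o$.

Under the stationary measure $\pi$, the rate of arrivals at $o$ is $2\pi_o$. A walk started at a well therefore reaches a given center by time $T$ with probability at most $\pi_o(1+2T)=O(T^{-1/2})$. Traveling a distance $6s$ in either direction requires two successive passages of this kind. By the strong Markov property, this has probability $O(1/T)$.

The far part of $k_v$ thus has norm $O(T^{-1}T^{3/4})$. The near part has coordinate sum at least $1/2$, so Cauchy–Schwarz gives $|k_v|\ge cs^{-1/2}$.

*Spatial differences.* Put $\bar k=\max_v|k_v|$. The backward equation is
$$\pi_u\dot k_u=c_uDk_u-c_{u-1}Dk_{u-1}.$$
Sum it from a center $o$ to a vertex $v$ lying between the two adjacent wells. The conductances are nondecreasing along this path, so
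$$Dk_v=(c_o/c_v)Dk_o+O(sT^{-1/4}).$$
Let $x=v+\frac12-o$. For $|x|\le s/4$, we have $c_o/c_v=e^{-\gamma(x^2-1/4)/s}$. For larger $|x|$, both of these expressions are $O(T^{-3/32})$. Hence there is a vector $\Gamma$, depending only on $o$ and $t$, such that
$$Dk_v=\Gamma e^{-\gamma x^2/s}+O(\bar kT^{-1/12}). \tag{12}$$
Summing (12) between the two wells gives $|\Gamma|\le C\bar ks^{-1/2}$. Taking further differences gives $|D^pk_v|\le C\bar ks^{-p/2}$. This also holds for differences that cross a well, where every term in (12) is negligible.

*Upper bound on $\bar k$.* By (12), each $k_v$ lies within $o(\bar k)$ of the segment joining the vectors at the two adjacent wells. Some well $w$ therefore has $|k_w|\ge\bar k/2$. Also $k_u=k_w+o(\bar k)$ for $|u-w|\le s/10$. By reversibility, $\pi_u\,k_u\cdot k_w=p_{2t}(w,u)$. Summing over these $u$ gives $cs\bar k^2\le1$. ∎

### A.3 Lower Bounds on the Learned Rank

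Choose $\eta$ small in terms of $\delta$, and also of $\tau$ in the flat instance. In the barrier instance, let $\gamma$ be a small absolute multiple of $\mu=\eta^4$. Taking $c$ small in Thm. 2 makes $s/d$ as small as we wish, so $n\ge30s$.

Put $\kappa_v=k_v(T/2)/|k_v(T/2)|$. By standard Gaussian concentration and a union bound, with probability at least $1-e^{-cd}$,
$$\|\Xi\|\le3,\qquad |\Xi^\top\kappa_u\cdot\Xi^\top\kappa_v-\kappa_u\cdot\kappa_v|\le\eta\quad\text{for all }u,v. \tag{13}$$
Here $d$ is large because $T\ge T_0$. We work on this event.

Set $\varepsilon=s^{-1/3}$, and define $t_1,t_2$ by
$$\alpha e^{2t_1}=\varepsilon^{3P}\phi_{\min}^5,\qquad \alpha e^{2t_2}=\varepsilon^{-2P}\phi_{\min}^{-1}.$$
Both times are $T/2+O(s)$. By Lemma A.2, each $k_v$ changes by a relative amount $o(1)$ over this range. So (2) and (13) give, on $[t_1,t_2]$,
$$a_v\asymp\alpha e^{2t}\phi_vs^{-1/2},\qquad \theta_v(t)=\theta_v(t_2)+o(1),\qquad \theta_v(t)=\Xi^\top\kappa_v+O(\eta). \tag{14}$$

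**Assumption 1.** The bounds on the window and on the amplitudes follow from (14). For the initial error, (1) gives $\frac{d}{dt}|z_v|\le(H|z|)_v$. Since $e^{tH}$ has nonnegative entries and $H\phi=2\phi$, we have $|z_v(t)|\le3\alpha e^{2t}\phi_v/\phi_{\min}$. Duhamel's formula then gives
$$|z_v(t)-y_v(t)|\le C(\alpha e^{2t})^3\phi_{\min}^{-4}\phi_v.$$
At $t_1$, this is at most $C\varepsilon^{3P}(\alpha e^{2t_1}\phi_v)^2\le a_v(t_1)^2$.

**Assumption 2.** We have $m_v=1+O(\gamma)$ and $\phi_{v+1}/\phi_v=1+O(\gamma)$, and both equal $1$ in the flat instance. The assumption follows from Lemma A.2, (13) and (14).

**Assumption 3.** The bounds on $m$ are in Lemma A.1. Given $o$, let $\iota$ be the sign of $\ell'(o)$, chosen arbitrarily if $\ell'(o)=0$, and let $\zeta=|\ell'(o)|/2$. For integers $0\le x\le P$,
$$\mathsf S^xy_v(t)=\alpha e^{2t}\phi_v\,e^{\psi(x)}\,\Xi^\top k_{v+\iota x}(t-x\zeta),\qquad \psi(x)=\ell(v+\iota x)-\ell(v)-\iota x\ell'(o).$$
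On $[0,P]$, we have $\psi=O(1)$, $\psi'=O((1+|v-o|)/s)$, and $\psi^{(j)}=O(s^{-j/2})$ for $2\le j\le P$.

In the barrier instance, replacing $t-x\zeta$ by $t$ causes a relative error $O(s^{1/2}T^{-1/4})$, which is below $s^{-P}$. In the flat instance, $\ell=0$ and there is no delay. The product rule and Lemma A.2 give, for large $s$,
$$|\widetilde D^py_v|\le C\Big(\frac{1+|v-o|}{\sqrt s}\Big)^pa_v\le\big(\varepsilon e^{\mu|v-o|}\big)^pa_v.$$

**Assumption 4.** In the barrier instance, take $|u-v|=\lceil13s\rceil$. Then $\kappa_u\cdot\kappa_v=o(1)$ by Lemma A.2.

In the flat instance, $\kappa_u\cdot\kappa_v=p_T(u,v)/p_T(v,v)$, and $p_T(v,v)\ge c/s$. If $n\ge Cs$ for a large $C$, averaging over an arc of length $Cs$ gives a vertex where this ratio is at most $1/2$. Otherwise, average over the whole cycle and use
$$p_T(v,v)\ge\frac{1+e^{-T\lambda_1}}{n}\ge\frac{1+e^{-10\tau}}{n}.$$
This gives a ratio at most $(1+e^{-10\tau})^{-1}$. In all cases $|u-v|\le Cs\le\varepsilon^{-4}$, and (13) and (14) give the assumption for small $\eta$.

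Theorem 1 now applies. The flow converges to zero loss, and
$$z_v(t)=\Xi^\top\kappa_v+O(\eta)\qquad\text{for all }v\text{ and all }t\in[t_2,\infty]. \tag{15}$$

**Proof of Theorem 2.** Part (i) is proved, and Lemma A.1 supplies $M$.

Let $\mathcal K\in\mathbb R^{d\times n}$ have as its rows the vectors $\kappa_{2i}$, each truncated to distance $6s$ from $2i$. The rows have norm at most one, and each coordinate lies in at most $13s$ of their supports. Hence $\|\mathcal K\|^2\le13s$. The matrix $\Theta=\mathcal K\Xi$ satisfies
$$\|\Theta\|^2\le Cs,\qquad \|\Theta\|_F^2=(1+O(\eta))d.$$
Neighboring vectors $\kappa_v$ differ by $o(1)$. By (15), every row of $A$ and of $B^\top$ is therefore within $O(\eta)$ of the corresponding row of $\Theta$. The inequality $\|XY\|_*\le\|X\|_F\|Y\|_F$ gives $\|W-\Theta\Theta^\top\|_*=O(\eta)d$. Consequently, for $t\ge t_2$,
$$\|W\|_*=(1+O(\eta))d,\qquad \sum_{i\le j}\sigma_i(W)\le Cjs+O(\eta)d. \tag{16}$$
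Since $t_2\le t_*$ and $s=O(\log T)$, this proves (ii).

For $t\ge t_1$, Thm. 1 shows that each row of $A$ and of $B^\top$ is within $O(\eta)$ of a row of $\Theta$ multiplied by a number in $[0,1]$. So $\|A\|$ and $\|B\|$ are at most $C\sqrt s+O(\eta)\sqrt d$. For $t\le t_1$, we have $|z_v|\le3\varepsilon^{3P}$. This proves (iii). ∎

**Proof of Theorem 3.** The entrywise formula follows from (13) and (15).

Define $\mathcal K$ as above, without truncation. The heat semigroup is a contraction, so $\|\mathcal K\|^2\le|k_0(T/2)|^{-2}\le Cs$. Thus (16) holds with $s=\sqrt T$, which gives the lower bound on the effective rank.

For the upper bound, Lemma A.2 gives $|\kappa_u-\kappa_v|\le C|u-v|/s$. Divide the rows of $A$ into $O(1+d/s)$ arcs of length at most $c's$, and replace each row by the first row of its arc. For small $c'$ and $\eta$, the resulting matrix $A'$ satisfies
$$\|W-A'B\|_*\le\|A-A'\|_F\|B\|_F\le d/4.$$
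Its rank is $O(1+d/s)$. ∎

### A.4 Rank of the First Transition

In A.4 and A.5, constants depend only on $\Delta$. Changing the signs of rows and columns preserves the law of the initialization. We may therefore assume $M_{uv}=x_ux_v$ with $x_v\in[1/4,4]$.

Then $\lambda\in[1/2,2\Delta]$. Let $\phi$ now denote the positive unit top eigenvector of $H$. The eigenvalue equation gives $\phi_v\le4\Delta\phi_u$ for adjacent vertices. We work on the event that $\|\Xi\|\le3$ and $|\Xi^\top\phi|\ge1/2$, which has probability at least $1-2e^{-cd}$.

**Lemma A.3 (Eigenvalues near the Top).** *There is $K=K(\Delta)>1$ such that, for every integer $r\ge1$, at most $\lceil n/(r+1)\rceil$ eigenvalues of $H$ exceed $\lambda-K^{-r}$.*

*Proof.* A connected graph has a set $U$ of at most $\lceil n/(r+1)\rceil$ vertices such that every vertex is within distance $r$ of $U$ (Jiang et al., 2021, Lemma 4.2). Let $F_v=\phi_vh_v$ vanish on $U$. We have
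$$F^\top(\lambda I-H)F=\sum_{uv\in E}M_{uv}\phi_u\phi_v(h_u-h_v)^2.$$
Join each vertex $w$ to $U$ by a path of length at most $r$. By Cauchy–Schwarz,
$$F_w^2\le r(4\Delta)^{2r}\sum_{uv\text{ on the path}}\phi_u\phi_v(h_u-h_v)^2.$$
Each edge lies on at most $(\Delta+1)^r$ of these paths. Summing over $w$ gives $|F|^2\le K^rF^\top(\lambda I-H)F$. The min–max principle finishes the proof. ∎

**Proof of Theorem 4.** Take $r=\lfloor\log T/(4\log K)\rfloor$ and $j=\lceil n/(r+1)\rceil$. Then $j\le\lceil Cd/\log T\rceil$, and $\lambda_{j+1}(H)\le\lambda-T^{-1/4}$.

Write (1) as $\dot Z=SZ$, where
$$\|S-H\|\le\Delta\max_v|z_v|^2\le\Delta\|Z\|^2.$$
Put $\vartheta(t)=\alpha e^{\lambda t}$, and let $t_0$ be the time at which $\vartheta$ reaches a sufficiently small constant. Duhamel's formula and a continuity argument give
$$\|Z\|\le4\vartheta,\qquad \|Z-\alpha e^{tH}\Xi\|\le C\vartheta^3\qquad(t\le t_0). \tag{17}$$
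At $t'=T/\lambda-T^{3/4}$, it follows that
$$\sigma_{j+1}(Z(t'))\le3\vartheta(t')e^{-T^{-1/4}t'}+C\vartheta(t')^3\le\vartheta(t')e^{-cT^{3/4}}.$$
Afterwards, each singular value grows by at most the factor $\exp\int\|S\|\,dt$. By (17), the integral over $[t',t_0]$ is at most $\lambda(t_0-t')+C$. After $t_0$, the bound $\frac{d}{dt}|z_v|^2\le2\Delta$ gives $\|S\|\le C(1+t-t_0)$. The integral over $[t_0,t_*]$ is therefore $O(T^{2/3})$.

For $t\le t'$, we have $\|Z\|\le4e^{-\lambda T^{3/4}}$. Altogether, with a smaller $c$,
$$\sigma_{j+1}(Z(t))\le e^{-cT^{3/4}}\qquad(t\le t_*). \tag{18}$$
Since $W$ is a submatrix of $ZZ^\top$, the theorem follows. ∎

### A.5 Recovery Guarantee

We use the following theorem of D'Acunto and Kurdyka (2021). For a polynomial of degree $k\ge2$ in $N$ variables, a gradient trajectory inside a ball of radius $\rho$ has length at most
$$\rho\,\nu(N)\big((3k-4)^{N-1}+2(3k-3)^{N-2}\big),$$
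where $\nu(N)$ is an explicit Cauchy–Crofton constant of polynomial growth. For our loss, $k=4$ and $N=2d^2$, so the bound is $e^{O(d^2)}\rho$.

**Lemma A.4 (Trapping near a Rank-One Minimizer).** *Let $Z^*=qe^\top$ have zero loss, where $e$ is a unit vector and all $q_v>0$. Let $\rho\le q_{\min}\exp(-Cd^2)$, for a sufficiently large $C$. Then a trajectory that starts within Frobenius distance $\rho/4$ of $Z^*$ stays within distance $\rho$ and converges.*

*Proof.* Write $E_v=z_v-q_ve=\xi_ve+w_v$, with $w_v\perp e$. The residual on an edge is
$$R_{uv}=z_u\cdot z_v-M_{uv}=q_u\xi_v+q_v\xi_u+\xi_u\xi_v+w_u\cdot w_v.$$
Put $\mathcal V=\frac12\sum_v(2\xi_v^2+|w_v|^2)$ and $Y_v=(\xi_v/q_v)E_v$. Then $\frac12\|E\|_F^2\le\mathcal V\le\|E\|_F^2$.

The derivative of $R_{uv}$ along $\nabla\mathcal V$ is $2R_{uv}+2\xi_u\xi_v$. Since $E_u\cdot z_v=R_{uv}-q_u\xi_v$, its derivative along $Y$ is $(\xi_u/q_u+\xi_v/q_v)R_{uv}-2\xi_u\xi_v$. Inside the ball, therefore,
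$$\langle\nabla f,\nabla\mathcal V+Y\rangle=\sum_{u\sim v}\Big(2+\frac{\xi_u}{q_u}+\frac{\xi_v}{q_v}\Big)R_{uv}^2\ge0,$$
where the sum runs over edges. It follows that
$$\dot{\mathcal V}\le\langle\nabla f,Y\rangle\le\frac{2\mathcal V}{q_{\min}}\|\dot Z\|_F.$$
By the length bound, $\mathcal V$ grows by a factor of at most $2$ before any exit from the ball. Then $\|E\|_F\le\rho/2$, so no exit occurs. The trajectory has finite length and converges. ∎

**Proof of Theorem 5.** Take $C$ large in the hypothesis $T\ge e^{Cd}$. Then $j=1$ in A.4, and every factor $e^{O(d)}$ below is at most $T^{1/100}$.

*Entering the positive rank-one cone.* We have $\phi_{\min}\ge e^{-O(d)}$. Consider the time at which $\vartheta=c'\phi_{\min}$, for a small constant $c'$. By (17) and the eigenvalue gap,
$$Z=\vartheta\,\phi(\Xi^\top\phi)^\top+O(\vartheta^3).$$
By (18), $Z$ is within $e^{-cT^{3/4}}$ of its best rank-one approximation $qe^\top$, where $|e|=1$. Comparing rows and choosing the sign of $e$, we obtain $e^{-O(d)}\le q_v\le1$ for all $v$.

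*The rank-one flow.* The flow started at $qe^\top$ keeps this form, since it lies in an invariant manifold $\Omega_1$ of Bai et al. (2024). We use positivity to exclude spurious critical points, as Fattahi and Sojoudi (2020) do for the $\ell_1$ loss. The ratios $h_v=q_v/x_v$ satisfy
$$\dot h_v=\sum_{u\sim v}x_u^2(1-h_uh_v)h_u.$$
This vector field points weakly inward on every face of $[1/Q,Q]^n$. The trajectory therefore stays in such a box, with $Q=e^{O(d)}$.

Define $\ell_v$ by adding a constant to $\log h_v$ on rows and subtracting it on columns, so that $\ell$ vanishes at one vertex. With $\Pi_{uv}=h_uh_v$, we have $\ell_u+\ell_v=\log\Pi_{uv}$ on every edge. Connectivity gives $|\ell_v|\le3nQ^2\sqrt f$. Moreover,
$$\sum_v\ell_vq_v\frac{\partial f}{\partial q_v}=\sum_{uv\in E}M_{uv}^2(\Pi_{uv}-1)\Pi_{uv}\log\Pi_{uv}\ge2Q^{-2}f.$$
Hence $|\nabla f|\ge e^{-O(d)}\sqrt f$. The loss decays exponentially at rate at least $e^{-O(d)}$, and the remaining path length is at most $e^{O(d)}\sqrt f$.

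This flow therefore converges to a zero-loss point $Z^*=q^*e^\top$ with $e^{-O(d)}\le q^*_v\le e^{O(d)}$. By connectivity, the product matrix at $Z^*$ is $M$. After time $T^{1/3}$, the distance to $Z^*$ is at most $\exp(-T^{0.3})$.

*Returning to the full flow.* The vector field has Lipschitz constant $e^{O(d)}$ within distance one of this trajectory. By Grönwall's inequality, after time $T^{1/3}$ the full trajectory differs from it by at most
$$\sqrt n\,\exp\big(-cT^{3/4}+e^{O(d)}T^{1/3}\big)\le\exp(-T^{0.3}).$$
Lemma A.4 now applies with $\rho=8\exp(-T^{0.3})$. The full trajectory converges, and
$$\|W(\infty)-M\|_F\le e^{O(d)}\rho\le\exp(-T^{1/4}).$$
This proves Thm. 5. ∎
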